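# Regularized Subspace Fitting for Joint Sparse Recovery from a Constant Number of Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, $r$ snapshots from $m$ sensors are used to locate $k$ active sources among $n$. Kim, Lee and Ye showed that, without noise, a subspace fitting criterion repairs a support estimate containing $k-r+1$ correct indices, so that at most $r-1$ sources may be missed. This paper shows that a regularized criterion tolerates linearly many errors when the sensing matrix is Gaussian and $k\ge\epsilon n$. For Gaussian sources and only three snapshots, it recovers the exact support in polynomial time from every estimate with $(1-c_\epsilon)k$ correct indices. With $O(\log(e/\epsilon))$ snapshots, no correct index has to be supplied. Both results hold with $k+1$ sensors, and even with slightly fewer than $k$. For every fixed $r\ge3$, our condition on the sensors and the SNR is also necessary for any decoder. Without noise it reads $(k-m)_+=o(k^{1-2/r}/\log k)$.

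## I. Introduction

The MMV problem asks for the common support of several sparse vectors observed through one sensing matrix. MUSIC solves it with $k+1$ sensors if $k$ independent snapshots are available. For $r<k$, compressive MUSIC [2] and subspace-augmented MUSIC [3] first need $k-r$ correct indices from another algorithm. Kim, Lee and Ye [1] showed that these can be extracted from an erroneous estimate containing $k-r+1$ correct indices. The later refinements [4], [5] allow noise, but still need at least $k-r$ correct indices. With few snapshots, the initial estimate must therefore be almost perfect.

Other approaches need more sensors or more snapshots. Modified-CS [6] requires at least $k+d$ sensors to correct $d$ errors. The guarantee for rank-aware pursuits [7] requires $m\ge Ck(1+r^{-1}\log n)$. Sparse Bayesian learning can handle $m<k$, with a number of snapshots that grows with $n$ [8]. The closest results come from message passing [9]–[11], where the required ratio $m/k$ approaches one as $r$ grows. They concern the limiting mean square error and do not give the exact support at $m=k+1$. Whether this bound can be reached efficiently is a question raised in [5].

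The main contribution of this paper is to relax the requirement of $k-r+1$ correct indices in the Gaussian large system setting that [1] uses for its performance analysis. For Gaussian sources we prove the following.

- For $r\ge3$, the number of tolerated errors rises from $r-1$ to a constant fraction of $k$.
- For $r\ge C\log(e/\epsilon)$, the partial support can be dispensed with. To our knowledge, this is the first polynomial-time guarantee of exact recovery from $k+1$ Gaussian sensors and a bounded number of snapshots at linear sparsity.
- For fixed $r\ge3$, our condition on the sensors and the SNR is necessary and sufficient.

The main theorem also covers deterministic signals. Unlike the criterion of [1], it assumes a random sensing matrix. Section III shows that some assumption beyond general position is unavoidable unless $\mathrm{NP}=\mathrm{RP}$.

Several ingredients are known. Our statistic is the weighted least squares amplitude estimate of the iterative adaptive approach [12]. The reselection of $k$ indices follows hard thresholding pursuit [13], decreasing regularization appears in [14], and state evolution [9], [10] suggested the scaling. The new step is an error bound that is uniform over support estimates and stays valid down to a single error when $m\approx k$.

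## II. Problem Formulation and Mathematical Preliminaries

We write $\mathbf x^j$ for a row of $X\in\mathbb R^{n\times r}$ and $\mathbf a_j$ for a column of $A\in\mathbb R^{m\times n}$. The submatrices indexed by a set $D$ are $X^D$ and $A_D$. Let $S=\operatorname{supp}X$, $k=|S|$ and $x_{\min}=\min_{j\in S}\|\mathbf x^j\|$. The energy missed by an estimate $I$ is
$$\mathcal E(I)=\|X^{S\setminus I}\|_F^2 .$$
For matrices, $\|\cdot\|$ is the spectral norm. The letter $C$ denotes an absolute constant that may change between lines. We put $h(u)=u\log(en/u)$. This function increases on $(0,n]$, and at most $e^{h(u)}$ index sets have size at most $u$.

**Definition II.1 (Gaussian MMV model).** We observe
$$Y=AX+N, \tag{1}$$
where all entries of $A$ and $N$ are independent, with laws $\mathcal N(0,1/k)$ and $\mathcal N(0,\sigma^2/r)$ respectively. The decoder knows $A$, $k$ and $\sigma\ge0$. We fix $\epsilon\in(0,1)$, assume $\epsilon n\le k<n$ and $m<n$, and put $L=\log(e/\epsilon)$.

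When $\|X\|_F^2=k$, the SNR as defined in [1] is $1/\sigma^2$.

**Definition II.2 (Effective SNR).** Let $\mu=(m-k)/k$. We denote by $\beta$ the unique positive solution of
$$\sigma^2\beta=\mu+\frac1{1+\beta}, \tag{2}$$
and set $\beta=\infty$ if $\sigma=0$ and $m\ge k$.

This is the equation of Tse and Hanly [15] for the linear MMSE receiver.

**Definition II.3 (Regular signal).** Let $0<\kappa\le1$ and $0\le\nu<1$. We call $X$ *$(\kappa,\nu)$-regular* if $\|X\|_F^2\le2k$ and
$$\|X^D\|_F^2\ge\kappa k\,(|D|/k)^{1+\nu}\qquad\text{for all }D\subset S. \tag{3}$$

Condition (3) limits the number of weak rows. It is a lower bound of order $u^\nu$ on the function $g(u,X)$ of [1], [16].

## III. The Subspace Fitting Criterion

We first recall the result to be improved. The assumption on the rows of $X$ is used in [1] and stated explicitly in [4].

**Theorem III.1** [1]. *Let $B=AX$ have rank $r<k$, and let the nonzero rows of $X$ be in general position. Suppose $|I|=\min\{k,\operatorname{spark}(A)-r\}$ and $|I\cap S|\ge k-r+1$. Then an index $j\in I$ lies in $S$ exactly when $\mathbf a_j$ is in the range of $[B\ \ A_{I\setminus\{j\}}]$.*

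Under these hypotheses alone, the count cannot be lowered even to $k-r-k^\theta$.

**Theorem III.2.** *Fix $\theta\in(0,1)$. Consider rational instances $B=AX$ with $m=k+1$ and $r\ge k-k^\theta$, in which the columns of $A$ and the nonzero rows of $X$ are in general position and $X$ is the only $k$-sparse solution. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds $S$ with probability at least $2/3$ on all such instances.*

*Proof:* See Appendix A. ∎

From now on we work in the model (1).

## IV. Regularized Partial Support Selection

Theorem III.1 treats the coefficients on $I\setminus\{j\}$ as free. When $m\approx k$, this leaves almost no dimensions in which to test $\mathbf a_j$. We therefore penalize those coefficients. For $\lambda>0$ and any index $j$, let $\hat{\mathbf x}^j$ be the row vector $\mathbf x$ that attains
$$\min_{\mathbf x,W}\ \|Y-\mathbf a_j\mathbf x-A_{I\setminus\{j\}}W\|_F^2+\lambda\|W\|_F^2 .$$
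Put $R_I=(A_IA_I^*+\lambda\,\mathrm{Id})^{-1}$. Eliminating $W$ and using the Sherman–Morrison formula gives
$$\hat{\mathbf x}^j=\frac{\mathbf a_j^*R_{I\setminus\{j\}}Y}{\mathbf a_j^*R_{I\setminus\{j\}}\mathbf a_j}=\frac{\mathbf a_j^*R_IY}{\mathbf a_j^*R_I\mathbf a_j}. \tag{4}$$
We control $\lambda$ through a level $b$ that rises from $b_0$ to $b_1$, where
$$\lambda(b)=\frac{\mu_+}{b}+\frac1{b^2},\qquad b_0=C_0L^{a},\qquad b_1=\min\Big\{\frac\beta4,\frac{k}{\log^2n}\Big\}. \tag{5}$$
Here $a=(1+\nu)/(1-\nu)$, and $C_0$ is a sufficiently large constant depending only on $\kappa$ and $\nu$. The procedure is as follows.

- Step 1: Take an initial estimate $I$ with $|I|=k$, and set $b=b_0$.
- Step 2: Compute (4) for all $j$, with $\lambda=\lambda(b)$.
- Step 3: Replace $I$ by the indices of the $k$ largest values of $\|\hat{\mathbf x}^j\|$.
- Step 4: Replace $b$ by $\min\{2b,b_1\}$ and return to Step 2. Stop after $2\lceil\log_2k\rceil+1$ passes.

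The cost is $O(mn(m+r)\log k)$ arithmetic operations.

**Theorem IV.1 (Main theorem).** *There is an absolute constant $C_1$ with the following property. Fix $\epsilon,\kappa,\nu$ and let $n$ be sufficiently large. Let $r\ge1$, and let $X$ be a fixed $(\kappa,\nu)$-regular signal with*
$$\beta\,x_{\min}^2\ge C_1\log n. \tag{6}$$
*Then, with probability at least $1-1/n$, the procedure returns $S$ from every initial estimate with $|I|=k$ and $\mathcal E(I)\le k/b_0^2$.*

The initial estimate may depend on $A$, $X$ and $N$ in any way. Without noise, (6) holds automatically for all $m\ge k$.

The idea is that a nearly square Gaussian matrix has many small singular values, so the penalty leaves at least about $k/b$ dimensions for testing at level $b$. The number of errors at that level is of order at most $kb^{-2/(1+\nu)}$, which is much smaller because $\nu<1$. The following lemma, proved in Appendix B, supplies the required error bound.

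**Lemma IV.2.** *There are absolute constants $c_1,C_2>0$ such that the following holds for large $n$. Let $\|X\|_F^2\le2k$, $1\le b\le b_1$ and $\lambda=\lambda(b)$. With probability at least $1-2n^{-2}$,*
$$\|\hat X^U-X^U\|_F^2\le C_2\,h(|U|)/b \tag{7}$$
*for all nonempty $U$ with $h(|U|)\le c_1k/b$ and all $I$ with $I\triangle S\subset U$ and $\mathcal E(I)\le k/b^2$.*

*Proof of Theorem IV.1:* Since $x_{\min}^2\le2$, condition (6) gives $b_1\ge b_0$ for large $n$. The procedure uses at most $\log_2k+2$ levels, all deterministic. With probability at least $1-1/n$, Lemma IV.2 therefore holds at all of them, and we work on this event.

For $b_0\le b\le b_1$, put $y=(\kappa b^2)^{-1/(1+\nu)}$ and $l=\lceil yk\rceil$. By (3), any $l$ support rows have energy at least $k/b^2$, and a subset of $S$ with energy at most $k/b^2$ has size at most $l$. We claim that
$$h(4l)\le c_2k/b,\qquad c_2=\min\{c_1,1/(8C_2)\}. \tag{8}$$
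If $yk<1$, then $h(4l)\le4\log(en)$, and (8) follows from $k/b\ge\log^2n$. Otherwise $l\le2yk$. For large $C_0$ we have $y\le1/8$, and
$$\frac bk\,h(4l)\le8by\log\frac e{\epsilon y}\le\frac8\kappa\,b^{-1/a}(L+2\log b).$$
This is at most $c_2$ for all $b\ge C_0L^a$ once $C_0$ is large, which proves (8).

Suppose a pass at level $b$ starts from $I$ with $\mathcal E(I)\le k/b^2$ and produces $I^+$. Then $d=|S\setminus I|\le l$. Take any nonempty $D\subset S\setminus I^+$ with $|D|\le l$, and choose $F\subset I^+\setminus S$ of the same size. Step 3 gives $\|\hat X^D\|_F\le\|\hat X^F\|_F$. Since $X^F=0$,
$$\|X^D\|_F\le\|\hat X^D-X^D\|_F+\|\hat X^F-X^F\|_F .$$
Apply (7) to $U=(I\triangle S)\cup D\cup F$, which has at most $2d+2|D|\le4l$ elements. Together with (8), this yields
$$\|X^D\|_F^2\le\frac{2C_2\,h(2d+2|D|)}b\le\frac k{4b^2}. \tag{9}$$
Hence $|D|=l$ is impossible. It follows that $d^+=|S\setminus I^+|<l$, so either $d^+=0$ or (9) applies to $D=S\setminus I^+$. In both cases $\mathcal E(I^+)\le k/(2b)^2$. By induction, $\mathcal E(I)\le k/b^2$ at the start of every pass.

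After $\lceil\log_2k\rceil$ passes the level is $b_1$. By (3), $x_{\min}^2\ge\kappa k^{-\nu}$. This and (6) give $b_1x_{\min}^2\ge12C_2\log(en)$ for large $C_1$ and $n$. The first inequality in (9) now implies
$$d^+\le\frac{4C_2(d+d^+)\log(en)}{b_1x_{\min}^2}\le\frac{d+d^+}3 .$$
Thus each remaining pass at least halves the number of errors, and none is left at the end. ∎

If the signal energy is spread over enough snapshots, the initial estimate can be found by 2-thresholding, which selects the $k$ largest values of $\|\mathbf a_j^*Y\|$.

**Theorem IV.3.** *There is a constant $q=q(\epsilon,\kappa,\nu)$ with the following property. Under the hypotheses of Theorem IV.1, suppose $r\ge q$ and $\|X\|^2\le2k/q$. Then the procedure started from 2-thresholding returns $S$ with probability at least $1-2/n$.*

*Proof:* See Appendix C. ∎

## V. Information Theoretic Analysis for Gaussian Sources

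We now let the nonzero rows of $X$ be i.i.d. $\mathcal N(0,\mathrm{Id}/r)$, independent of $A$ and $N$. The procedure is run with $\kappa=e^{-3}$ and $\nu=3/4$. We begin with the sufficient condition.

**Theorem V.1.** *There are absolute constants $c_0,C_4>0$ such that the following holds. Let $r\ge3$, possibly depending on $n$, and suppose*
$$\frac{\beta}{k^{2/r}\log k}\to\infty. \tag{10}$$
*Then, with probability tending to one:*

1. *The procedure returns $S$ from every $I$ with $|I|=k$ and $|I\cap S|\ge(1-c_0L^{-15})k$.*
2. *If $r\ge C_4L$, it returns $S$ when started from 2-thresholding.*

*Proof:* See Appendix C. ∎

The necessary condition applies to decoders of any complexity, even when all but one of the correct indices are disclosed.

**Theorem V.2.** *Fix $r\ge1$. Let $S$ be uniformly distributed, let $k/n$ have a limit in $(0,1)$, and assume $1+\beta\le k/6$. There is a rule for choosing $k-1$ indices of $S$ such that every decoder given $A$, $Y$ and these indices has error probability*

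1. *bounded away from zero, if $\beta=O(k^{2/r}\log k)$;*
2. *tending to one, if $\beta=o(k^{2/r}\log k)$.*

*Proof:* See Appendix D. ∎

If $r\ge3$ is fixed and (10) fails, then part 1 applies along a subsequence, because $k^{2/r}\log k=o(k)$. So (10) is necessary and sufficient. By (2), it takes the following forms.

| Setting | Condition for exact support recovery |
|---|---|
| No noise | $(k-m)_+=o(k^{1-2/r}/\log k)$ |
| $m=k+1$ | $\mathsf{SNR}/(k^{4/r}\log^2k)\to\infty$ |
| $\lim m/k>1$ | $\mathsf{SNR}/(k^{2/r}\log k)\to\infty$ |

Recovery with $m\le k$ does not conflict with the $k+1$ bound of [5], which concerns algebraic uniqueness. Other supports then fit the data too, and the procedure tells them apart by the sizes of the coefficients. Three snapshots are the minimum for going substantially below $k$: for $r\le2$ and $m\le k-6$, Theorem V.2 shows that every decoder fails.

## VI. Conclusion

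This paper showed that, for Gaussian sensing at linear sparsity, regularization raises the error tolerance of subspace fitting from $r-1$ indices to a constant fraction of the support. For Gaussian sources, a constant number of snapshots removes the need for a partial support, and the condition on sensors and noise is optimal for each fixed $r\ge3$. We have not optimized the constants or tested them numerically. The cases $r=1,2$ with Gaussian sources and $m=k+1$ are not settled here.

## Appendix A: Proof of Theorem III.2

By [17], $\mathrm{NP}=\mathrm{RP}$ follows if we can solve, in randomized polynomial time, every circuit that has exactly one satisfying input. As in [18], we use the gap between rank one and higher rank.

Give each wire a $\pm1$ variable, write the gates and the output condition as quadratic equations, homogenize, and linearize. With the equations $Z_{11}=\dots=Z_{pp}$, this defines a space $\mathcal L$ of symmetric $p\times p$ matrices, of dimension $q\le p^2$. Its rank-one members are the multiples of $\mathbf s\mathbf s^*$, where $\mathbf s\in\{\pm1\}^p$ encodes the solution.

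Let $H=p^K$ for a large constant $K$, and let $n=H^2$. For $j\le n$, draw $\mathbf u_j\in\{1,\dots,n\}^p$ and $\mathbf v_j\in\{-H,\dots,H\}^p$ uniformly and independently. Put $\ell_j(Z)=\mathbf u_j^*Z\mathbf v_j$ and $S=\{j:\ell_j(\mathbf s\mathbf s^*)=0\}$. Zero is the most likely value of $\mathbf s^*\mathbf v_j$, so $1/(3pH)\le P(j\in S)\le1/H$. Thus $H/(6p)\le k\le2H$ with high probability. For large $K$, the number $z=p^3$ is then at most $k^\theta$.

We claim that, with high probability, the common kernel in $\mathcal L$ of any $z$ functionals lies in the span of $\mathbf s\mathbf s^*$. Otherwise at most $p^2$ of them define the same kernel. They determine a matrix of rank at least two in it, on which $z'=z-p^2$ further functionals vanish. Each $\ell_j$ vanishes on a fixed such matrix with probability at most $(2H+1)^{-2}+1/n\le2/n$. The claim therefore fails with probability at most $(n+1)^{p^2}2^{z'}/z'!\to0$.

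Let $G\in\mathbb Q^{q\times n}$ represent the functionals in a basis of $\mathcal L$. For $|T|\ge z$, the rank of $G_T$ is $q-1$ if $T\subset S$, and $q$ otherwise. Form $A$ by appending $k+1-q$ rows with random entries in $\{1,\dots,4^n\}$. By the Schwartz–Zippel lemma, with high probability the first $i$ rows of $A_T$ have rank $\min\{|T|,\operatorname{rank}G_T+i-q\}$ for all $T$ and $i\ge q$. In particular, the columns of $A$ are in general position.

Let $r=k-z$, let $B$ consist of the last $r$ columns of $\mathrm{Id}_{k+1}$, and let $A'$ be the first $z+1$ rows of $A$. A set $T$ of size $k$ supports a solution of $AX=B$ exactly when $\operatorname{rank}A'_T\le z$, that is, when $T=S$. The columns of $X^S$ form a basis of $\ker A'_S$. Any $z$ columns of $A'_S$ are independent, so any $r$ rows of $X^S$ are independent. The instance thus meets all the hypotheses.

Finally, $S$ determines $\mathbf s\mathbf s^*$ as the common kernel of its functionals. Trying every value of $k$ and checking the answers solves the circuit. ∎

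## Appendix B: Proof of Lemma IV.2

Let $\Phi\succeq0$ and let $\mathbf w$ be a standard Gaussian vector. By [19, Lemma 1], $\mathbf w^*\Phi\mathbf w-\operatorname{tr}\Phi$ exceeds $2\|\Phi\|_F\sqrt t+2\|\Phi\|t$ with probability at most $e^{-t}$. It falls below $-2\|\Phi\|_F\sqrt t$ with probability at most $e^{-t}$. Since $\|\Phi\|_F^2\le\|\Phi\|\operatorname{tr}\Phi$, each inequality in
$$\tfrac12\operatorname{tr}\Phi-2t\|\Phi\|\le\mathbf w^*\Phi\mathbf w\le2\operatorname{tr}\Phi+3t\|\Phi\| \tag{11}$$
fails with probability at most $e^{-t}$. If $W$ is a standard Gaussian matrix with $u$ columns, a $1/4$-net of the unit sphere gives
$$\|W^*\Phi W-(\operatorname{tr}\Phi)\mathrm{Id}\|\le4\sqrt{t\|\Phi\|\operatorname{tr}\Phi}+4t\|\Phi\| \tag{12}$$
except with probability $2\cdot9^ue^{-t}$. From (2), (5) and $b\le\beta/4$ we also have
$$\lambda\ge\sigma^2,\qquad\lambda\ge b^{-2},\qquad\mu\ge\mu_+-\frac1{4b}.$$

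**(Step 1) A lower bound on the trace.** Put $g_S=k^{-1}\operatorname{tr}R_S$ and $\gamma_j=\mathbf a_j^*R_{S\setminus\{j\}}\mathbf a_j$. Taking the trace of $R_S(A_SA_S^*+\lambda\,\mathrm{Id})=\mathrm{Id}$ gives
$$\lambda g_S=\mu+\frac1k\sum_{j\in S}\frac1{1+\gamma_j}.$$
We have $\operatorname{tr}R_{S\setminus\{j\}}\le\operatorname{tr}R_S+1/\lambda$. By (11) with $t=3\log n$, with probability at least $1-n^{-2}$ all $j\in S$ satisfy
$$\gamma_j\le2g_S+\frac{2+9\log n}{k\lambda}\le2g_S+b,$$
where we used $1/(k\lambda)\le b/\log^2n$. If $g_S<b/8$, then $1+\gamma_j\le9b/4$, and hence $\lambda g_S\ge\mu_++7/(36b)\ge\lambda b/8$. This is a contradiction, so $g_S\ge b/8$.

**(Step 2) Removing the columns in $U$.** Fix $U$, and write $u=|U|$, $h=h(u)$ and $t=7h$. Define
$$S_0=S\setminus U,\qquad R=R_{S_0},\qquad g=k^{-1}\operatorname{tr}R,\qquad Y_0=A_{S_0}X^{S_0}+N,$$
and put $G=A_U^*RA_U$ and $Z=A_U^*RY_0$. None of these depends on $I$. The matrix $A_U$ is independent of $(R,Y_0)$, so (12) and (11) give
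$$\|G-g\,\mathrm{Id}\|\le4\sqrt{\frac{gt}{k\lambda}}+\frac{4t}{k\lambda},\qquad\|Z\|_F^2\le\frac{2u+3t}k\|RY_0\|_F^2. \tag{13}$$

We next bound $RY_0$. Since $\sigma^2R^2\preceq R$, (11) gives $\|RN\|_F^2\le2kg+3t/\lambda$. For the signal part, let $\Phi=A_{S_0}^*R^2A_{S_0}$, so that $\operatorname{tr}\Phi\le kg$ and $\|\Phi\|\le1/\lambda$. After a rotation on the right, $X^{S_0}$ has at most $k$ nonzero columns. Let $\mathbf v$ be one of them.

Rotating $A_{S_0}$ on the right preserves its law and leaves $R$ unchanged. Hence, jointly with $R$, the ratio $\mathbf v^*\Phi\mathbf v/\|\mathbf v\|^2$ has the law of $\mathbf w^*\Phi\mathbf w/\|\mathbf w\|^2$ for an independent standard Gaussian $\mathbf w$. For small $c_1$ we have $|S_0|\ge k/2$ and $t\le k/16$, so (11) gives $\|\mathbf w\|^2\ge k/8$. Bounding the numerator by (11) and summing over the columns, we obtain
$$\|RA_{S_0}X^{S_0}\|_F^2\le16(2kg+3t/\lambda).$$

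For one $U$, these bounds fail with probability at most $(2\cdot9^u+2+2k)e^{-t}\le6e^{-4h}$. Summing over all $U$ gives at most $6n(en)^{-3}\le n^{-2}$.

Since $R\succeq R_S$, Step 1 yields $g\ge b/8$, and so $t/(k\lambda g)\le56hb/k\le56c_1$. For small $c_1$, we conclude from (13) that
$$\|G/g-\mathrm{Id}\|\le\delta:=C\sqrt{hb/k}\le\tfrac15,\qquad\|Z\|_F^2\le Chg. \tag{14}$$

**(Step 3) An exact formula for the estimate.** Let $I\triangle S\subset U$, and let $P$ be the coordinate projection of $\mathbb R^U$ onto $I\cap U$. Then $R_I^{-1}=R^{-1}+A_UPA_U^*$, which implies $A_U^*R=(\mathrm{Id}+GP)A_U^*R_I$. As $Y=A_UX^U+Y_0$, we get
$$M:=A_U^*R_IA_U=(G^{-1}+P)^{-1},\qquad A_U^*R_IY=M(X^U+G^{-1}Z).$$
Write $gG^{-1}=\mathrm{Id}+E$, $\Omega=(\mathrm{Id}+gP)^{-1}$ and $K=(\mathrm{Id}+E\Omega)^{-1}$. Then $M=g\Omega K$ and $K=\mathrm{Id}-KE\Omega$. By (14),
$$\|E\|\le\tfrac54\delta\le\tfrac14,\qquad\|K\|\le\tfrac43,\qquad\|KE\|\le\tfrac53\delta\le\tfrac13 .$$
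Let $\operatorname{dg}$ denote the diagonal part of a matrix. The diagonal factor $g\Omega$ cancels in (4), so
$$\hat X^U-X^U=(\operatorname{dg}K)^{-1}\Big[\big(\operatorname{dg}(KE)-KE\big)\Omega X^U+KG^{-1}Z\Big].$$
Since $\|(\operatorname{dg}K)^{-1}\|\le3/2$, it follows that
$$\|\hat X^U-X^U\|_F\le5\delta\|\Omega X^U\|_F+\frac5{2g}\|Z\|_F .$$
The matrix $\Omega$ divides the rows in $I$ by $1+g$ and leaves the others unchanged. Thus $\|\Omega X^U\|_F^2\le\mathcal E(I)+2k/g^2\le129k/b^2$. Substituting (14) proves (7). ∎

## Appendix C: Proofs of Theorems IV.3 and V.1

We use two standard facts [20, Theorems 2.26 and 6.1]. First, an $s$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s\sqrt{2t}$ in a given direction with probability at most $e^{-t}$. Its variance is at most $s^2$, by the Gaussian Poincaré inequality. Second, a matrix $W$ with $p$ independent $\mathcal N(0,\Gamma)$ rows satisfies
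$$\|W\|\le\sqrt{\operatorname{tr}\Gamma}+(\sqrt p+\sqrt{2t})\|\Gamma\|^{1/2} \tag{15}$$
except with probability $e^{-t}$.

**Lemma C.1.** *There are absolute constants $c_3,C_3>0$ with the following property. Suppose $\beta\ge1$, $r\ge q$, $\|X\|_F^2\le2k$ and $\|X\|^2\le2k/q$. Let $1\le l\le k/2$ and $0<\omega\le1$ be such that any $l$ support rows have energy at least $\omega l$, and*
$$h(2l)\le c_3\omega k,\qquad\min\{q,m\}\ge C_3\omega^{-2}\log(en/l).$$
*Then 2-thresholding gives $\mathcal E(I)<\omega l$ with probability at least $1-n^{-2}$.*

*Proof:* Put $\tau=m/k$ and $T=\tau^{-1}A^*Y$. By (2), $\tau\ge1/2$ and $\sigma^2\le\tau$. If $\mathcal E(I)\ge\omega l$, there are $D\subset S$ and $F\subset S^c$ with
$$|D|=|F|\le l,\qquad\xi^2:=\|X^D\|_F^2\ge\omega l,\qquad\|T^D\|_F\le\|T^F\|_F .$$
Fix a pair with the first two properties. We show that the third is unlikely.

Let $U=D\cup F$, $t=7h(2l)\le m$ and $Y_0=Y-A_DX^D$. Then
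$$T^U=X^U+Z+(\tau^{-1}A_U^*A_U-\mathrm{Id})X^U,\qquad Z=\tau^{-1}A_U^*Y_0 .$$
By (12), the last term of $T^U$ has Frobenius norm at most $C\xi\sqrt{c_3\omega}$.

The matrix $Y_0$ is independent of $A_U$. Its rows are independent $\mathcal N(0,\Gamma)$, with $\operatorname{tr}\Gamma\le5\tau$ and $\|\Gamma\|\le5\tau/q$. So (11) and (15) give
$$v:=\frac{\|Y_0\|_F^2}{k\tau^2}\le25,\qquad s^2:=\frac{\|Y_0\|^2}{k\tau^2}\le\frac C{\min\{q,m\}}.$$
Given $Y_0$, the rows of $Z$ are independent centered Gaussian vectors whose covariance has trace $v$ and norm $s^2$. Concentration and the variance bound yield
$$\|X^D+Z^D\|_F-\|Z^F\|_F\ge\sqrt{\xi^2+|D|v}-\sqrt{|D|v}-4s\sqrt t .$$
Here $|D|v\le25\xi^2/\omega$ and $s\sqrt t\le C\xi\sqrt{\omega/C_3}$. Therefore
$$\|T^D\|_F-\|T^F\|_F\ge\xi\sqrt\omega\Big(\frac1{11}-C\sqrt{c_3}-\frac C{\sqrt{C_3}}\Big)>0$$
for suitable $c_3$ and $C_3$. Since $U$ determines the pair, the total failure probability is at most $e^{h(2l)}(2\cdot9^{2l}+4)e^{-t}\le n^{-2}$. ∎

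*Proof of Theorem IV.3:* Take $l=\lfloor k/b_0^2\rfloor$ and $\omega=\kappa(l/k)^\nu$. For large $n$ we have $\beta\ge1$, $m\ge k/2$ and $\log(en/l)\le L+2\log b_0+1$. Hence
$$\frac{h(2l)}{\omega k}\le\frac2\kappa\,b_0^{-1/a}(L+2\log b_0+1)\le c_3$$
when $C_0$ is large. The quantity $C_3\omega^{-2}\log(en/l)$ is bounded by a constant $q(\epsilon,\kappa,\nu)$. Lemma C.1 gives $\mathcal E(I)<\omega l\le k/b_0^2$, and Theorem IV.1 applies. ∎

*Proof of Theorem V.1:* The Chernoff bound gives $P(\chi^2_p\le\omega p)\le(e\omega)^{p/2}$. So the probability that some $l$ support rows have energy below $\omega l$ is at most
$$\big[(ek/l)(e\omega)^{r/2}\big]^l. \tag{16}$$
For $\omega=e^{-3}(l/k)^{3/4}$ and $r\ge3$, this is at most $[e^{-2}(l/k)^{1/8}]^l$, whose sum over $l\le k$ tends to zero. Also $P(\|X\|_F^2>2k)\to0$. Thus $X$ is $(e^{-3},3/4)$-regular with probability tending to one.

For $l=1$ and $\omega=C_1\beta^{-1}\log n$, the bound (16) tends to zero by (10), which gives (6). We may therefore condition on $X$ and apply Theorem IV.1 with $b_0=C_0L^7$.

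For part 1, let $d=\lfloor c_0L^{-15}k\rfloor$. Apply (11) with $t=2d\log(ek/d)$ and a union bound. With probability tending to one, any $d$ rows have energy at most $4d\log(ek/d)$. This is at most $k/b_0^2$ when $c_0$ is small.

For part 2, let $l=\lfloor k/b_0^2\rfloor$, $\omega=e^{-3}$ and $q=C_4L$. Since $\log(en/l)\le CL$, the bound (16) is at most $e^{-l}$ for large $C_4$. By (15), $\|X\|^2\le2k/q$ with probability tending to one. The condition on $h(2l)$ was checked in the previous proof for a smaller $\omega$, and the condition on $q$ holds for large $C_4$. Lemma C.1 now gives $\mathcal E(I)\le k/b_0^2$. ∎

## Appendix D: Proof of Theorem V.2

For $0<\theta\le1$, put
$$\eta^2=\frac{\theta\log(n-k+1)}{r(3\beta+2)}.$$
Call a support row *weak* if its norm is at most $\eta$. The number $V$ of weak rows is binomial with parameters $k$ and $p$, where $p\ge c_r\min\{\eta,1\}^r$ for some $c_r>0$. Choose $j_0$ uniformly among the weak rows, or arbitrarily in $S$ if there are none. Disclose $S'=S\setminus\{j_0\}$, and call the resulting law $P$.

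Define a second law $Q$ as follows. Choose $j_0$ uniformly in $S$, draw its row conditioned on being weak, and leave all else unchanged. Then $dQ/dP=V/(kp)$, and the Cauchy–Schwarz inequality gives
$$P(\text{error})\ge\frac{Q(\text{error})^2}{1+1/(kp)}. \tag{17}$$

Let $\Sigma=A_{S'}A_{S'}^*+\sigma^2\mathrm{Id}$ and $q=\lfloor k\sigma^2\beta\rfloor$. By (2) and $1+\beta\le k/6$, we have $0<m-q\le k$ and
$$k-(m-q)-2\ge\frac k{1+\beta}-3\ge\frac k{2(1+\beta)} .$$
Let $\Sigma_1$ be a principal submatrix of $\Sigma$ of order $m-q$. Interlacing gives $\operatorname{tr}\Sigma^{-1}\le q/\sigma^2+\operatorname{tr}\Sigma_1^{-1}$, where the first term is absent if $\sigma=0$. The formula for the mean of an inverse Wishart matrix then yields
$$\frac1k\,\mathsf E\operatorname{tr}\Sigma^{-1}\le\beta+\frac{m-q}{k-(m-q)-2}\le3\beta+2 .$$

Under $Q$, condition on $A$, $S'$ and the value $\mathbf x$ of row $j_0$. The index $j_0$ is uniform over $n-k+1$ candidates. Given $j_0=j$, the matrix $Y$ has mean $\mathbf a_j\mathbf x$ and independent Gaussian columns with covariance $\Sigma/r$. Its Kullback–Leibler divergence from the centered law is $\frac r2\|\mathbf x\|^2\mathbf a_j^*\Sigma^{-1}\mathbf a_j$.

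Since $\mathbf a_j$ is independent of $\Sigma$, the conditional mutual information between $j_0$ and $Y$ is at most $\frac r2\eta^2(3\beta+2)=\frac\theta2\log(n-k+1)$. Fano's inequality gives
$$Q(\text{error})\ge1-\frac\theta2-\frac{\log2}{\log(n-k+1)} .$$

If $\beta=O(k^{2/r}\log k)$, take $\theta=1$. Then $kp$ is bounded away from zero, and (17) proves part 1. If $\beta=o(k^{2/r}\log k)$, let $\theta\to0$ slowly enough that $kp\to\infty$. Then (17) proves part 2. ∎
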